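\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{assum}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\cI}{\mathcal I}
\newcommand{\cT}{\mathcal T}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cR}{\mathcal R}
\newcommand{\eps}{\epsilon}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\begin{document}
\title{Large Volatility Matrix Prediction with Martingale Idiosyncratic Volatility: Minimax Rates up to Logarithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The tensor factor model of Choi and Kim (2024) writes each daily volatility matrix as a low-rank component driven by observed covariates plus a sparse component that evolves as a martingale.
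Their bounds for one-day-ahead prediction do not decrease with the number of days $D$, and their relative Frobenius bound grows with the number of assets $p$.
We propose the Adaptive-Window POET (AW-POET) procedure, which selects a look-back window for each idiosyncratic entry, and improve their rates under both the max and relative Frobenius norms.
We then show that the martingale property makes past days informative, even though daily changes are not assumed to be small.
With $m$ noisy prices per day, the squared relative Frobenius error averaged over forecast days has three regimes.
For bounded sparsity and $D\ge\sqrt m$, its order is $m^{-1/4}D^{-1/2}$ for every sparsity exponent.
Lower bounds show that the rates are optimal up to logarithmic factors when $p$ is large and the idiosyncratic matrices have bounded absolute row sums.
\end{abstract}

\section{Introduction}

High-frequency prices allow the volatility of a single trading day to be measured despite microstructure noise.
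Standard tools are the two-scale estimator \citep{ZMA}, realized kernels \citep{BHLS}, and pre-averaging \citep{JLMPV,CKP}.
With $m$ observations in a day, the best attainable rate is $m^{-1/4}$ \citep{GJ}, and \citet{TWZ} found the corresponding minimax rate for large sparse matrices.
Because asset returns share common factors, sparsity is usually imposed after a low-rank component has been removed, as in principal orthogonal complement thresholding (POET) \citep{FLM,AX}.

Portfolio allocation and risk management require forecasts of these matrices.
Models for this purpose include the factor GARCH-It\^o model \citep{KF}, the SV-It\^o model with constant idiosyncratic volatility \citep{KSW}, the factor and idiosyncratic VAR model \citep{SKWF}, and low-rank symmetric matrix autoregression \citep{YLLL}.
Building on \citet{FLW} and \citet{CXCF}, \citet{CK} introduced a tensor model in which the factor volatility is a nonparametric function of covariates and the idiosyncratic volatility is a sparse martingale.
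For $p$ assets and $D$ days, their Theorem 3.1 states that the projected tensor POET (PT-POET) predictor has errors of order
\begin{equation}\label{old}
\delta\quad\text{(max norm)},\qquad
\delta+\frac{s_p}{\sqrt p}+\sqrt p\,\delta^2+s_p\omega^{1-\eta}\quad\text{(relative Frobenius norm)},
\end{equation}
where
\begin{equation}\label{eps}
\eps=m^{-1/4}\sqrt{\log(pD\vee m)},\qquad
\omega=\sqrt J\,(\eps+s_p/p+J^{-\kappa/2}),\qquad
\delta=\bar\phi\sqrt J\,\omega .
\end{equation}
Here $s_p$ and $\eta$ are the sparsity level and exponent, $J$ is the number of sieve terms, $\kappa$ measures smoothness, and $\bar\phi$ bounds the basis functions.
We know of no sharper result for this model.
The bounds \eqref{old} do not improve with $D$, and the second tends to zero only if $p=o(m)$.

This paper improves both bounds and determines how much can be learned from past days.
For a prescribed forecast day, we gain a factor $\sqrt J$ in the max norm and reduce every term of the relative Frobenius bound.
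A capped version of our predictor has no term that grows like $\sqrt p$.
Our main result concerns the squared relative Frobenius error averaged over forecast days, as in an out-of-sample evaluation.
For bounded sparsity and large $p$, its minimax order is, up to logarithmic factors,
\begin{equation}\label{three}
\begin{cases}
m^{-(2-\eta)/4}, & D\le m^{(1-\eta)/4},\\
m^{-1/(2+2\eta)}D^{-\eta/(1+\eta)}, & m^{(1-\eta)/4}\le D\le m^{1/2},\\
m^{-1/4}D^{-1/2}, & D\ge m^{1/2}.
\end{cases}
\end{equation}
The idiosyncratic matrix may jump and change its support at any time.
The gain comes from the fact that a martingale accumulates little quadratic variation while it is near zero.
The small entries of a sparse martingale therefore move slowly on average, while the large entries are few.

We select windows by intersecting confidence intervals, a method due to \citet{Lep} and \citet{GN}.
Adaptive windows were applied to scalar volatility by \citet{MS}, and more recently to drifting data by \citet{HW} and \citet{LLW}.
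The last line of \eqref{three} has the form of the classical trade-off for a rolling estimate of one diffusive variance \citep{FN}.
For large time-varying matrices, \citet{BLLW} and \citet{LLZ} combine kernel smoothing with thresholding under regularity conditions in time.
Our contribution is the interaction between sparsity and the martingale property, which yields \eqref{three} and the matching lower bound.

Section \ref{sec2} describes the model and the AW-POET procedure.
Section \ref{sec3} gives the upper and lower bounds, and Section \ref{sec4} concludes.
The paper is theoretical and reports no numerical study.
The proofs are collected in the Appendix.

\section{Model Setup and Estimation Procedure}\label{sec2}

For a matrix $A$, we write $\|A\|$, $\|A\|_F$, and $\|A\|_{\max}$ for the operator, Frobenius, and elementwise norms.
The largest $\ell_1$ and $\ell_2$ norms of a row are $\|A\|_\infty$ and $\|A\|_{2,\infty}$.
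The relative Frobenius norm is given by $\|A\|_\Gamma^2=p^{-1}\|\Gamma^{-1/2}A\Gamma^{-1/2}\|_F^2$.
We use the convention $|x|^0=1\{x\ne0\}$.
The letters $c$ and $C$ denote positive constants that may change between lines and do not depend on $m$, $p$, $D$, $J$, or the sparsity levels.

\subsection{A Model Setup}

We work in the model of \citet{CK}.
On day $l$, the log-prices of $p$ assets follow
\[
dX^l(t)=\mu^l(t)\,dt+B^l(t)\,df^l(t)+du^l(t)+d\mathcal J^l(t),\qquad t\in[0,1],
\]
where the factor process $f^l$ and the idiosyncratic process $u^l$ are driven by independent Brownian motions, and $\mathcal J^l$ is a jump process.
We observe $Y^l_k=X^l(k/m)+e^l_k$ for $k=0,\dots,m$, where $e_k^l$ is microstructure noise.
Let $\gamma^l(t)$ be the instantaneous volatility matrix of the continuous part.
The integrated volatility matrix $\Gamma_l=\int_0^1\gamma^l(t)\,dt=\Psi_l+\Sigma_l$ is the sum of a factor part and an idiosyncratic part.
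Let $\cI_l$ be the information at the close of day $l$.

The stacked factor parts have the Tucker form $\mathcal F\times_1Q\times_2Q\times_3V$.
Here $Q$ is a $p\times r_1$ matrix with orthonormal columns, the core $\mathcal F$ has symmetric $r_1\times r_1$ slices $\mathcal F_1,\dots,\mathcal F_{r_2}$, and $V_{lk}=g_k(x_l)$.
The covariate $x_l\in\mathbb R^d$ is observed and $\cI_{l-1}$-measurable.
It may, for instance, contain past realized volatilities as in \citet{Corsi}.
Equivalently,
\begin{equation}\label{model}
\Gamma_l=QF(x_l)Q^\top+\Sigma_l,\qquad F(x)=\sum_{k=1}^{r_2}g_k(x)\mathcal F_k,
\end{equation}
with unknown parameters $Q$ and $F(\cdot)$, and with $r_1$ and $d$ fixed.
The sequence $(\Sigma_l)$ is an $(\cI_l)$-martingale.
At the close of day $n$, the target is therefore
\[
\Gamma^*_{n+1}=E(\Gamma_{n+1}\mid\cI_n)=\Psi_{n+1}+\Sigma_n .
\]
We measure sparsity by two deterministic levels: for a fixed $\eta\in[0,1)$ and all $l$,
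\begin{equation}\label{sparse}
\max_i\sum_j|\Sigma_{l,ij}|^\eta\le s_p,\qquad \max_i\sum_j|\Sigma_{l,ij}|\le L_p\qquad\text{a.s.}
\end{equation}

Forecasts are made on the days $n$ in a set $\cT$.
We consider a prescribed day, $\cT_1=\{D\}$, and an evaluation period, $\cT_2=\{n:D/2<n\le D\}$.
The average loss of predictors $\check\Gamma_{n+1}$ over the latter is
\[
\mathcal L(\check\Gamma)=\frac1{|\cT_2|}\sum_{n\in\cT_2}\|\check\Gamma_{n+1}-\Gamma^*_{n+1}\|^2_{\Gamma^*_{n+1}} .
\]

For the lower bounds we use the following \emph{Gaussian submodel}.
The matrix $\Gamma_l$ is realized between the close of day $l-1$ and the opening of day $l$, and
\begin{equation}\label{gauss}
Y_k^l=\Gamma_l^{1/2}W^l(k/m)+e_k^l,\qquad e_k^l\ \text{i.i.d. }N(0,I_p).
\end{equation}
The standard Brownian motion $W^l$, the noise, and $(\cI_{l-1},\Gamma_l)$ are independent.

\subsection{Adaptive-Window POET}

Let $\hat\Gamma_l$ be a symmetric estimator of $\Gamma_l$ computed from day $l$.
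Let $\phi=(\phi_1,\dots,\phi_{Jd})^\top$ be the vector of sieve functions, and put $G_n=\sum_{l\le n}\phi(x_l)\phi(x_l)^\top$.
Given dyadic windows $\cH=\{1,2,4,\dots,H\}$, thresholds $\tau_h$, and a cap $\ell$, the forecast on day $n$ is computed as follows.
\begin{enumerate}
\item Form the averages $\bar\Gamma_{n,h}=h^{-1}\sum_{l=n-h+1}^n\hat\Gamma_l$.
Let $\hat Q$ contain the $r_1$ leading eigenvectors of $\bar\Gamma_{n,n}$, and set $\hat P=\hat Q\hat Q^\top$.
\item With the sieve weights $w_l=\phi(x_{n+1})^\top G_n^{-1}\phi(x_l)$, compute
\[
\tilde F=\hat Q^\top\Big(\sum_{l\le n}w_l\hat\Gamma_l\Big)\hat Q .
\]
Clip the eigenvalues of $\tilde F$ to $[0,\ell]$ to obtain $\hat F$, and set $\hat\Psi_{n+1}=\hat Q\hat F\hat Q^\top$.
\item For each $h\in\cH$, compute the residual $\tilde\Sigma_{n,h}=\bar\Gamma_{n,h}-\hat P\bar\Gamma_{n,h}\hat P$.
\item For each entry $(i,j)$, take the largest $\hat h\in\cH$ for which
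\[
\bigcap_{h\in\cH,\ h\le\hat h}\big[\tilde\Sigma_{n,h,ij}-2\tau_h,\ \tilde\Sigma_{n,h,ij}+2\tau_h\big]
\]
is nonempty. Let $\hat\Sigma_{n,ij}$ be the point of this interval closest to zero.
\item Predict $\Gamma^*_{n+1}$ by $\hat\Psi_{n+1}+\hat\Sigma_n$.
\end{enumerate}
Step 4 selects the window and thresholds in one operation.
For $H=1$, it is soft thresholding of the last day's residual.

\begin{remark}
PT-POET predicts the idiosyncratic part by averaging its estimates over all $D$ days.
This is not consistent for a general martingale.
Take $\Sigma_l=I_p$ for $l\le D/2$ and $\Sigma_l=(1+\xi/2)I_p$ afterwards, where $\xi$ is a random sign.
Even the average of the true matrices then differs from $\Sigma_D$ by about $1/4$ on the diagonal.
Thus \eqref{old} requires either a different last step or a further condition, such as constant $\Sigma_l$.
We compare our results with \eqref{old} as stated, and we impose no such condition.
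\end{remark}

\subsection{Choice of Tuning Parameters}\label{tuning}

Let $b_m$ bound the systematic error of $\hat\Gamma_l$, in the sense of Assumption \ref{A1}(iii) below, and define
\[
b=b_m+L_p/p,\qquad \rho=\eps/\sqrt D+b,\qquad \tau_h=C_\tau(\eps/\sqrt h+b),
\]
where $\eps$ is given in \eqref{eps} and $C_\tau$ is a sufficiently large constant.
We take $H$ to be the largest power of two not exceeding $1\vee\min(D/2,\eps^2/b^2)$.
The rank $r_1$ is treated as known.
The procedure does not use $r_2$, $s_p$, or $\eta$.

Let $C_1p$ be an upper bound for the factor eigenvalues.
We write $\hat\Gamma_{n+1}$ for the predictor with $\ell=C_1p$, and $\hat\Gamma^{\rm cap}_{n+1}$ for the predictor with $\ell=\min(C_1p,\rho^{-2})$.
They coincide when $C_1p\rho^2\le1$.
For larger $p$, the second shrinks the factor part, which helps under the relative Frobenius norm at the expense of max norm accuracy.

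\section{Asymptotic Properties}\label{sec3}

The analysis uses the following conditions.

\begin{assum}\label{A1}~
\begin{itemize}
\item[(i)] For $l\le D+1$, the eigenvalues of $F(x_l)$ lie in $[c_1p,C_1p]$ a.s. Moreover, $\|Q\|_{2,\infty}^2\le C_2/p$.
\item[(ii)] The martingale $(\Sigma_l)$ satisfies \eqref{sparse} and $\lambda_{\min}(\Sigma_l)\ge c_2$ a.s.
\item[(iii)] We have $\hat\Gamma_l-\Gamma_l=Z_l+\Xi_l$, where $\max_{l\le D}\|\Xi_l\|_{\max}\le b_m$ with probability tending to one, $Z_l$ is $\cI_l$-measurable, and for all $i,j$,
\[
E\{\exp(\lambda Z_{l,ij})\mid\cI_{l-1}\}\le\exp(C_0\lambda^2/\sqrt m),\qquad|\lambda|\le c_0\sqrt m .
\]
\end{itemize}
\end{assum}

\begin{assum}\label{A2}~
\begin{itemize}
\item[(i)] With probability tending to one, the eigenvalues of $D^{-1}G_n$ lie in $[c_3,C_3]$ for all $n\in\cT$.
\item[(ii)] There are matrices $\Theta_j$ such that $\sup_x\|F(x)-\sum_j\Theta_j\phi_j(x)\|\le C_4\,pJ^{-\kappa/2}$.
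\end{itemize}
\end{assum}

\begin{remark}\label{rem:assum}
For $\cT=\cT_1$, these conditions follow from those of \citet{CK}, except that we state explicitly that the factor eigenvalues have order $p$ on every day up to $D+1$.
Their conditions give \eqref{sparse}, up to a constant, with $L_p=O(s_p)$.
Their elementwise error condition is Assumption \ref{A1}(iii) with $Z_l=0$ and $b_m=C\eps$.
Their core has norm of order $p\sqrt D$ and their sieve error for $g_k$ is $O(J^{-\kappa/2}D^{-1/2})$, which gives Assumption \ref{A2}(ii).
We need neither gaps between the factor eigenvalues nor $J=o(\sqrt D)$.
Since $G_n$ increases with $n$, Assumption \ref{A2}(i) has to be checked only on the first and last day of $\cT$.
\end{remark}

Past days are useful when $b_m$ is smaller than $\eps$.
The next proposition shows that this holds for standard estimators.
Let $K=\lfloor\sqrt m\rfloor$, $\beta_s=\min(s/K,1-s/K)$, and $\dot\beta_s=\beta_s-\beta_{s-1}$.
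With $\Delta_k=Y^l_k-Y^l_{k-1}$ and $\bar Y_k=\sum_{s=1}^K\beta_s\Delta_{k+s}$, the pre-averaging estimator \citep{JLMPV,CKP} is
\begin{equation}\label{prvm}
\hat\Gamma_l=\frac{1}{\sum_{s=1}^K\beta_s^2}\sum_{k=0}^{m-K}\Pi_k,\qquad
\Pi_k=\bar Y_k\bar Y_k^\top-\frac12\sum_{s=1}^K\dot\beta_s^2\Delta_{k+s}\Delta_{k+s}^\top .
\end{equation}

\begin{pro}\label{P1}~
\begin{itemize}
\item[(a)] Suppose that there is no drift or jump and that $\gamma^l_{ii}(t)\le C$ for all $i,l,t$.
Suppose that the noise vectors of day $l$ are i.i.d., centered, with uniformly sub-Gaussian coordinates, and independent of the price filtration of that day, which contains $\cI_{l-1}$.
Then \eqref{prvm} satisfies Assumption \ref{A1}(iii) with $b_m=Cm^{-1/2}$.
\item[(b)] In the Gaussian submodel with $\|\Gamma_l\|_{\max}\le C$, there is an estimator that satisfies Assumption \ref{A1}(iii) with $b_m=0$.
\end{itemize}
\end{pro}

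We next bound the two components of the predictor elementwise. Define
\[
\zeta_J=\sup_x\|\phi(x)\|,\qquad
\delta_*=\zeta_J\big(\eps\sqrt{J/D}+b+J^{-\kappa/2}\big),\qquad
\bar\Sigma_{n,h}=\frac1h\sum_{l=n-h+1}^n\Sigma_l .
\]
In the upper bounds below, $m,p,D\to\infty$ with $\eps+b\to0$, and $J$ may be fixed or diverging.

\begin{pro}\label{P2}
Let Assumptions \ref{A1} and \ref{A2} hold with $\cT=\cT_1$ or $\cT_2$.
With probability tending to one, for all $n\in\cT$ and $h\in\cH$,
\begin{equation}\label{p2}
\|\tilde\Sigma_{n,h}-\bar\Sigma_{n,h}\|_{\max}\le\tau_h,\qquad
\|\hat\Sigma_n-\Sigma_n\|_{\max}\le4\tau_1,
\end{equation}
and, for $\ell=C_1p$, $\|\hat\Psi_{n+1}-\Psi_{n+1}\|_{\max}\le C\delta_*$.
\end{pro}

The relative Frobenius rates are expressed through
\begin{equation}\label{RD}
R_D(x)=\min\Big\{s_px^{2-\eta},\ \ (s_px^2)^{\frac1{1+\eta}}\Big(\frac{L_p}D\Big)^{\frac\eta{1+\eta}},\ \ \frac{L_px}{\sqrt D}\Big\}.
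\end{equation}
For $D=1$, the middle term is a weighted geometric mean of the other two, so $R_1(x)=\min(s_px^{2-\eta},L_px)$.
This is the usual rate for a single sparse matrix \citep{BL,RT}.
Let $\lambda_H=\sum_{h\in\cH}h^{-\eta/2}$, which is bounded if $\eta>0$ or $H=1$ and is always at most $\log_2D$.
The first theorem treats a prescribed day.

\begin{thm}\label{T1}
Let Assumptions \ref{A1} and \ref{A2} hold with $\cT=\cT_1$. Then
\begin{align}
\|\hat\Gamma_{D+1}-\Gamma^*_{D+1}\|_{\max}&=O_P(\eps+\delta_*),\label{t1a}\\
\|\hat\Gamma_{D+1}-\Gamma^*_{D+1}\|_{\Gamma^*_{D+1}}
&=O_P\Big(\sqrt{\lambda_HR_1(\eps+b)}+\frac{\delta_*\wedge1}{\sqrt p}+\sqrt p\,\rho^2\Big).\label{t1b}
\end{align}
The predictor $\hat\Gamma^{\rm cap}_{D+1}$ satisfies \eqref{t1b} without the last term.
If $\Sigma_l$ does not depend on $l$, then $\lambda_HR_1(\eps+b)$ can be replaced by $R_1(\rho)$ for both predictors.
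\end{thm}

\begin{remark}
Consider the setting of Remark \ref{rem:assum}, where $b_m=C\eps$ with $C\ge1$, so that $H=1$.
Assumption \ref{A2}(i) gives $Jd\le D$ and $c\sqrt J\le\zeta_J\le\bar\phi\sqrt{Jd}$.
In the notation of \eqref{old}, the rates \eqref{t1a} and \eqref{t1b} are therefore at most of order
\[
\frac{\delta}{\sqrt J}
\qquad\text{and}\qquad
\sqrt{s_p}\,\Big(\eps+\frac{s_p}p\Big)^{1-\eta/2}+\frac{\delta}{\sqrt{Jp}}+\frac{\sqrt p\,\delta^2}{J^2}.
\]
As $J\to\infty$, the single predictor $\hat\Gamma_{D+1}$ thus has bounds of smaller order than \eqref{old} under both norms.
The capped predictor drops the last term and needs no condition of the form $p=o(m)$.
\end{remark}

On a prescribed day, the martingale may just have jumped, and then earlier days say little about $\Sigma_D$.
Our main theorem shows that this cannot happen on most days.

\begin{thm}\label{T2}
Let Assumptions \ref{A1} and \ref{A2} hold with $\cT=\cT_2$. Then
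\begin{equation}\label{t2}
\mathcal L(\hat\Gamma^{\rm cap})=O_P\Big(R_D(\eps)\log D+R_1(b)+\frac{\delta_*^2\wedge1}{p}\Big).
\end{equation}
The same bound holds for $\mathcal L(\hat\Gamma)$ after adding $p\rho^4$.
\end{thm}

\begin{remark}
When $s_p$ and $L_p$ are bounded, $R_D(m^{-1/4})$ has the order \eqref{three}.
The bias $b_m=Cm^{-1/2}$ of pre-averaging is then negligible in $R_1(b)$ for $D\le m^{3/2-\eta}$.
Table \ref{tab} compares the rates in one case.
\end{remark}

\begin{table}[ht]
\centering
\caption{Rates, without logarithms, for $\kappa=4$, $\eta=0$, bounded $s_p$, $L_p$, and $\bar\phi$, $p\ge m^{1/2}$, and $m^{1/2}\le D\le m^{3/2}$. The first two rows use $J\asymp m^{1/8}$ and the third uses $J\asymp m^{1/6}$. Our relative Frobenius entries refer to $\hat\Gamma^{\rm cap}$.}\label{tab}
\smallskip
\begin{tabular}{lccc}
\toprule
& Max norm & Relative Frobenius & $\mathcal L^{1/2}$\\
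\midrule
\citet{CK} & $m^{-1/8}$ & $m^{-1/8}+\sqrt p\,m^{-1/4}$ & not treated\\
AW-POET, $b_m\asymp\eps$ & $m^{-3/16}$ & $m^{-1/4}$ & $m^{-1/4}$\\
AW-POET, $b_m\asymp m^{-1/2}$ & $m^{-1/4}$ & $m^{-1/4}$ & $m^{-1/8}D^{-1/4}$\\
\bottomrule
\end{tabular}
\end{table}

The last theorem gives lower bounds.
A predictor $\check\Gamma_{n+1}$ may be any measurable function of the prices up to day $n$ and the covariates up to day $n+1$, and it may depend on the law of the data.

\begin{thm}\label{T3}
Let $\eta\in[0,1)$, $s_p\ge3$, $L_p=2$, $D\ge2$, $p\ge6m^{1/4}$, and $\log p\le\sqrt m$.
There is an absolute constant $c>0$ with the following property.
For each inequality below, some law in the Gaussian submodel satisfies Assumption \ref{A1}(i)--(ii) with absolute constants, $r_1=1$, and constant $F$, and under this law every predictor satisfies the inequality with probability at least $1/32$:
\begin{align}
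\mathcal L(\check\Gamma)&\ge cR_D(m^{-1/4}),\label{l1}\\
\|\check\Gamma_{D+1}-\Gamma^*_{D+1}\|^2_{\Gamma^*_{D+1}}&\ge cR_1(m^{-1/4}),\label{l2}\\
\|\check\Gamma_{D+1}-\Gamma^*_{D+1}\|_{\max}&\ge c\,m^{-1/4}\sqrt{\log p}.\label{l3}
\end{align}
The covariates can be any sequence independent of all other variables.
\end{thm}

\begin{remark}
These laws satisfy Assumption \ref{A2}(ii) whenever the sieve contains the constants.
In the Gaussian submodel with bounded $L_p$, Proposition \ref{P1}(b) gives $b=L_p/p$, so the last two terms of \eqref{t2} are $O(1/p)$.
Hence, if $p\ge C/R_D(m^{-1/4})$, the minimax rate for $\mathcal L$ is $R_D(m^{-1/4})$ up to the factor $\log D\cdot\log(pD\vee m)$, including its dependence on $s_p$.
It is attained by $\hat\Gamma^{\rm cap}$, and also by $\hat\Gamma$ when $p\rho^4=O(R_D(\eps))$.
In the same way, $R_1(m^{-1/4})$ is the minimax squared rate on a prescribed day, up to logarithms.
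The max norm rate \eqref{t1a} is optimal up to a constant when $\delta_*=O(\eps)$ and $\log(pD\vee m)\asymp\log p$.
\end{remark}

\section{Conclusion}\label{sec4}

We have proposed AW-POET for predicting large volatility matrices in the tensor factor model and have improved the known rates under the max and relative Frobenius norms.
On a prescribed day, the idiosyncratic martingale limits the accuracy to that of a one-day estimator.
Over an evaluation period, the optimal squared error is instead $R_D(m^{-1/4})$ up to logarithms, and AW-POET attains it without knowing $s_p$, $\eta$, or the speed of the martingale.

Some questions remain.
We have not determined the exact logarithmic factors or the optimal dependence on a diverging $L_p$, and we do not claim that the sieve and identification terms are optimal.
With jumps, our theorems apply to any estimator that satisfies Assumption \ref{A1}(iii), but we have verified $b_m=o(\eps)$ only for continuous prices without drift.

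\appendix
\section{Proofs}

\subsection{Proof of Proposition \ref{P1}}

(a) Fix a day and an entry $(i,j)$. Let $S=\sum_s\beta_s^2\asymp K$ and
\[
\Pi_k^0=\sum_{s=1}^K\big(\beta_s^2-\dot\beta_s^2/2\big)\int_{(k+s-1)/m}^{(k+s)/m}\gamma^l(t)\,dt .
\]
Set $Z_l=S^{-1}\sum_k(\Pi_k-\Pi_k^0)$ and $\Xi_l=S^{-1}\sum_k\Pi_k^0-\Gamma_l$.
Since $|\dot\beta_s|\le1/K$, all but at most $2K$ sampling intervals have total weight $1+O(K^{-2})$ in $S^{-1}\sum_k\Pi^0_k$, and the others have bounded weight.
Thus $\|\Xi_l\|_{\max}\le Cm^{-1/2}$.

Let $\mathcal G_k$ be generated by the price filtration at time $k/m$ and by $e_0^l,\dots,e^l_{k-1}$.
The variable $\xi_k=(\Pi_k-\Pi_k^0)_{ij}$ is $\mathcal G_{k+K+1}$-measurable.
It satisfies $E(\xi_k\mid\mathcal G_k)=0$ for three reasons.
The price terms are compensated by $\Pi_k^0$, by It\^o's formula.
The cross terms are centered, by independence.
The noise part of $\bar Y_k$ is $-\sum_s\dot\beta_se^l_{k+s-1}$, whose covariance equals the mean of the noise part of the correction in $\Pi_k$.

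Given $\mathcal G_k$, each coordinate of $\bar Y_k$ is sub-Gaussian with variance proxy $C(K/m+1/K)\le C/K$, because its price part is a continuous martingale with quadratic variation at most $CK/m$.
Each coordinate of $\Delta_{k+s}$ is sub-Gaussian with bounded proxy.
Hence $\xi_k$ has conditional sub-exponential norm at most $C/K$, and
$E(e^{\lambda\xi_k}\mid\mathcal G_k)\le e^{C\lambda^2/K^2}$ for $|\lambda|\le cK$.

Split the indices $k$ into residue classes modulo $K+1$.
Each class has at most $CK$ elements.
By successive conditioning, its sum has moment generating function at most $e^{C\lambda^2/K}$ given $\cI_{l-1}$.
The variable $Z_{l,ij}$ is the average of the $K+1$ class sums multiplied by $(K+1)/S\le C$, so Jensen's inequality completes the proof.

(b) We use the diagonalization of \citet{GJ}; see also \citet{TWZ}.
The observation $Y_0^l$ is independent noise.
Given $(\cI_{l-1},\Gamma_l)$, the vector $(Y_1^l,Y_2^l-Y_1^l,\dots,Y_m^l-Y_{m-1}^l)$ has covariance $m^{-1}I_m\otimes\Gamma_l+T\otimes I_p$, where $T$ is tridiagonal with diagonal $(1,2,\dots,2)$ and off-diagonal entries $-1$.
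Diagonalizing $T$ and multiplying by $\sqrt m$ transforms these data, invertibly, into independent vectors
\begin{equation}\label{spec}
z_k\sim N(0,\Gamma_l+\nu_kI_p),\qquad \nu_k=4m\sin^2\frac{(2k-1)\pi}{4m+2}\asymp\frac{k^2}m,\qquad k\le m .
\end{equation}
Take $\hat\Gamma_l=K^{-1}\sum_{k\le K}(z_kz_k^\top-\nu_kI_p)$, a bias-corrected form of the estimator of \citet{KS}.
Each entry of its error is an average of $K$ conditionally independent centered variables with bounded sub-exponential norms, which gives the claim. \qed

\subsection{Proof of Proposition \ref{P2}}

The rank and trace of $G_n$ in Assumption \ref{A2}(i) show that $Jd\le D$ and $\zeta_J^2\ge cJ$.
In particular, $\rho\le C\delta_*$.

\begin{lem}\label{Lconc}
There is an event $\cA$ with $P(\cA)\to1$ on which, for all $n\in\cT$ and $h\le n$,
\begin{equation}\label{conc}
\Big\|\frac1h\sum_{l=n-h+1}^n(\hat\Gamma_l-\Gamma_l)\Big\|_{\max}\le\frac{C\eps}{\sqrt h}+b_m,
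\qquad
\Big\|\sum_{l\le n}w_l\hat\Gamma_l-\Psi_{n+1}\Big\|\le Cp\delta_* .
\end{equation}
\end{lem}

\begin{proof}
Let $v_l$ be $\cI_{l-1}$-measurable with $\sum_{l\le D}v_l^2\le1$.
Successive conditioning gives $E\exp(\lambda\sum_lv_lZ_{l,ij})\le\exp(C_0\lambda^2/\sqrt m)$ for $|\lambda|\le c_0\sqrt m$.
Since $\eps\to0$, we may take $\lambda=\pm\sqrt m\,\eps$ and obtain
\[
P\Big(\Big|\sum_lv_lZ_{l,ij}\Big|>(C_0+3)\eps\Big)\le2(pD\vee m)^{-3}.
\]
Apply this to the weights $v_l=h^{-1/2}1\{n-h<l\le n\}$ and, for $k\le Jd$, to
\[
v_l=\frac{\phi_k(x_l)}{\sqrt{C_3D}}\,1\Big\{l\le n,\ \sum_{l'\le l}\phi_k(x_{l'})^2\le C_3D\Big\}.
\]
There are at most $2p^2D^2$ choices of weights and entries.
Let $\cA$ be the event on which all the resulting bounds hold, together with the events in Assumptions \ref{A1}(iii) and \ref{A2}(i).
Then $P(\cA)\to1$, and the first inequality holds on $\cA$.

On $\cA$ the second restriction in the indicator is inactive, so $\|\sum_{l\le n}\phi(x_l)Z_{l,ij}\|\le C\eps\sqrt{JD}$.
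Therefore $\|\sum_lw_lZ_l\|_{\max}\le C\zeta_J\eps\sqrt{J/D}$.
Moreover, $\sum_lw_l\phi(x_l)=\phi(x_{n+1})$ and
\[
\sum_l|w_l|\le\{n\,\phi(x_{n+1})^\top G_n^{-1}\phi(x_{n+1})\}^{1/2}\le C\zeta_J .
\]
Now write
\[
\sum_lw_l\hat\Gamma_l-\Psi_{n+1}
=Q\Big\{\sum_lw_lF(x_l)-F(x_{n+1})\Big\}Q^\top+\sum_lw_l(\Sigma_l+\Xi_l)+\sum_lw_lZ_l .
\]
The sieve part of $F$ cancels in the first term.
The three operator norms are thus at most $Cp\zeta_JJ^{-\kappa/2}$, $Cp\zeta_Jb$, and $Cp\zeta_J\eps\sqrt{J/D}$.
\end{proof}

The next lemma is deterministic and describes Step 4.

\begin{lem}\label{Lici}
Suppose that $|y_h-\bar M_h|\le\tau_h$ for all $h\in\cH$, and put $M=\bar M_1$.
Let $\hat M$ be the result of Step 4 applied to $(y_h)$.
Then $|\hat M-M|\le4\tau_1$ and
\[
(\hat M-M)^2\le\min(M^2,16\tau_H^2)+32\sum_{h\in\cH,\,h\ge2}\tau_h^2\,1\{|\bar M_h-M|>\tau_h\}.
\]
\end{lem}

\begin{proof}
Let $I_h=[y_h-2\tau_h,y_h+2\tau_h]$.
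If $|\bar M_h-M|\le\tau_h$, then $M\in I_h$.
In particular, $M$ and $\hat M$ both lie in $I_1$, which gives the first claim.

Suppose that $|\bar M_h-M|\le\tau_h$ for every $h$.
Then $\hat h=H$ and $M$ lies in the final intersection.
The point $\hat M$ lies between $0$ and $M$, and both $\hat M$ and $M$ lie in $I_H$.
Hence $|\hat M-M|\le\min(|M|,4\tau_H)$.

Otherwise, let $h\ge2$ be the smallest window at which the inequality fails.
Then $M$ lies in all earlier intervals, so $\hat h\ge h/2$ and $M,\hat M\in I_{h/2}$.
Hence $|\hat M-M|\le4\tau_{h/2}\le4\sqrt2\,\tau_h$.
\end{proof}

We now work on $\cA$ and fix $n\in\cT$.
We first prove a row-wise eigenvector bound of the type in \citet{FWZ}.
Let $P=QQ^\top$, $O=Q^\top\hat Q$, and $U=(I-P)\hat Q$, so that $\hat Q=QO+U$ and $\|O\|\le1$.
Write $\bar\Gamma_{n,n}=Q\bar FQ^\top+E$ with $\bar F=n^{-1}\sum_{l\le n}F(x_l)$.
By \eqref{sparse} and \eqref{conc}, $\|E\|\le\|E\|_\infty\le Cp\rho$.
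Since $\rho\to0$, Weyl's inequality shows that the diagonal matrix $\hat\Lambda$ of the $r_1$ leading eigenvalues eventually satisfies $\|\hat\Lambda^{-1}\|\le C/p$.
The eigenvector equation gives $U=(I-P)E\hat Q\hat\Lambda^{-1}$, and $\|I-P\|_\infty\le1+C_2$. Therefore
\[
\|U\|_{2,\infty}\le C\rho\|\hat Q\|_{2,\infty}\le C\rho\big(p^{-1/2}+\|U\|_{2,\infty}\big).
\]
Using also $O^\top O=I-U^\top U$, we obtain
\begin{equation}\label{sub}
\|U\|_{2,\infty}\le\frac{C\rho}{\sqrt p},\quad
\|\hat Q\|_{2,\infty}\le\frac C{\sqrt p},\quad
\|U\|\le C\rho,\quad
\|OO^\top-I\|\le C\rho^2 .
\end{equation}
For any $r_1\times r_1$ matrix $A$,
\begin{equation}\label{expand}
\hat QA\hat Q^\top=QOAO^\top Q^\top+\cR(A),\qquad
\cR(A)=QOAU^\top+UAO^\top Q^\top+UAU^\top,
\end{equation}
and \eqref{sub} gives $\|\cR(A)\|_{\max}\le C\rho\|A\|/p$.

Let $\bar\Psi=QF'Q^\top$ be the average of $\Psi_l$ over the last $h$ days, and let $\bar E$ be the corresponding average of $\hat\Gamma_l-\Gamma_l$. Then
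\[
\tilde\Sigma_{n,h}-\bar\Sigma_{n,h}=(\bar\Psi-\hat P\bar\Psi\hat P)+\bar E-\hat P(\bar\Sigma_{n,h}+\bar E)\hat P .
\]
By \eqref{sub} and \eqref{expand} with $A=O^\top F'O$, the first term has max norm at most $C\rho$.
The second is bounded in \eqref{conc}.
The third has max norm at most $\|\hat Q\|_{2,\infty}^2\|\bar\Sigma_{n,h}+\bar E\|\le C(L_p/p+\|\bar E\|_{\max})$.
The total is at most $C(\eps/\sqrt h+b)$, where $C$ does not depend on $C_\tau$.
This proves the first part of \eqref{p2} for large $C_\tau$, and Lemma \ref{Lici} gives the second.

Finally, let $F_*=F(x_{n+1})$ and $\ell=C_1p$.
By \eqref{conc}, $\|\tilde F-O^\top F_*O\|\le Cp\delta_*$.
Clipping is the Frobenius projection onto the convex set $\{0\preceq A\preceq\ell I\}$, which contains $O^\top F_*O$.
As $r_1$ is fixed, $\hat F$ satisfies the same bound with a larger constant.
Together with \eqref{sub} and $\|\hat F\|,\|F_*\|\le C_1p$, this gives
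\begin{equation}\label{core}
\|O\hat FO^\top-F_*\|\le Cp(\delta_*\wedge1).
\end{equation}
Now \eqref{expand} yields $\|\hat\Psi_{n+1}-\Psi_{n+1}\|_{\max}\le C(\delta_*+\rho)\le C\delta_*$. \qed

\subsection{Proof of Theorem \ref{T1}}

Proposition \ref{P2} implies \eqref{t1a}.
For \eqref{t1b}, we bound the two components on $\cA$ for a general $n\in\cT$.

\emph{Factor part.}
Let $\Omega=(\Gamma^*_{n+1})^{-1/2}$.
Since $\Gamma^*_{n+1}\succeq c_1pP+c_2I$, we have $\|\Omega\|\le C$ and $\|\Omega Q\|\le Cp^{-1/2}$.
The matrix $\hat\Psi_{n+1}-\Psi_{n+1}$ has rank at most $2r_1$, so \eqref{sub} and \eqref{expand} give
\[
\|\hat\Psi_{n+1}-\Psi_{n+1}\|_{\Gamma^*_{n+1}}
\le\frac C{\sqrt p}\Big\{\frac{\|O\hat FO^\top-F_*\|}p+\frac{\ell\rho}{\sqrt p}+\ell\rho^2\Big\}.
\]
For $\ell=C_1p$, it follows from \eqref{core} that
\begin{equation}\label{fac}
\|\hat\Psi_{n+1}-\Psi_{n+1}\|_{\Gamma^*_{n+1}}\le C\Big\{\frac{\delta_*\wedge1}{\sqrt p}+\rho+\sqrt p\,\rho^2\Big\}.
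\end{equation}
The capped predictor satisfies \eqref{fac} without the last term.
Indeed, if $C_1p\le\rho^{-2}$, then $\sqrt p\,\rho^2\le C\rho$.
Otherwise $\ell=\rho^{-2}<C_1p$, all three terms in the first pair of braces are bounded, and $p^{-1/2}\le C\rho$.

\emph{Idiosyncratic part.}
Put $S_\eta=s_p$, $S_1=L_p$, and
\[
N_{n,h}=p^{-1}\#\{(i,j):|\bar\Sigma_{n,h,ij}-\Sigma_{n,ij}|>\tau_h\}.
\]
The choice of $H$ gives $\tau_H\le C\rho$, and $\tau_h\le C\eps/\sqrt h$ for $2\le h\le H$.
Apply Lemma \ref{Lici} to every entry, and use $\min(x^2,y^2)\le|x|^\theta|y|^{2-\theta}$ for $\theta\in\{\eta,1\}$. This yields
\begin{equation}\label{idio}
\|\hat\Sigma_n-\Sigma_n\|^2_{\Gamma^*_{n+1}}\le\frac Cp\|\hat\Sigma_n-\Sigma_n\|_F^2
\le CR_1(\rho)+C\sum_{h\in\cH,\,h\ge2}\tau_h^2N_{n,h}.
\end{equation}
Since $|\cdot|^\theta$ is subadditive, $\sum_j|\bar\Sigma_{n,h,ij}-\Sigma_{n,ij}|^\theta\le2S_\theta h^{1-\theta}$.
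Hence, for $2\le h\le H$ and $\theta\in\{\eta,1\}$, we have almost surely
\begin{equation}\label{count}
\tau_h^2N_{n,h}\le2S_\theta h^{1-\theta}\tau_h^{2-\theta}\le CS_\theta\eps^{2-\theta}h^{-\theta/2}.
\end{equation}
The sum in \eqref{idio} is therefore at most $C\lambda_HR_1(\eps)$, and it vanishes if $\Sigma_l$ is constant.
Because $s_p$ and $L_p$ are bounded below and $\rho\to0$, we have $\rho^2\le CR_1(\rho)\le CR_1(\eps+b)$.
Combining \eqref{fac} and \eqref{idio} proves the theorem. \qed

\subsection{Proof of Theorem \ref{T2}}

The key step bounds the number of days on which a martingale is small but has recently moved.
It is a discrete counterpart of the classical bound on local time from Tanaka's formula \citep[Chapter VI]{RY}.

\begin{lem}\label{Lmart}
Let $(M_l)_{l\le D}$ be a real martingale, $0<\tau\le a$, and $1\le h\le D$. Then
\[
\sum_{n=h}^DP\Big(|M_n|\le a,\ \max_{n-h<l\le n}|M_l-M_n|>\tau\Big)\le\frac{16ha}{\tau^2}E|M_D| .
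\]
\end{lem}

\begin{proof}
Let $\psi$ be the convex function with $\psi(0)=0$ and $\psi'(x)=(x\wedge2a)\vee(-2a)$.
Then $0\le\psi(x)\le2a|x|$.
Since $0\le\psi''\le1$ almost everywhere,
\begin{equation}\label{breg}
\psi(x)-\psi(y)-\psi'(y)(x-y)\ge\int_y^x\{\psi'(z)-\psi'(y)\}\psi''(z)\,dz=\tfrac12\{\psi'(x)-\psi'(y)\}^2 .
\end{equation}
The sequence $\mu_l=E\psi(M_l)$ is nonnegative and nondecreasing.

Fix $n$ and let $n_0=n-h+1$.
Let $T$ be the first $l\in[n_0,n]$ with $|\psi'(M_l)-\psi'(M_{n_0})|\ge\tau/2$, and let $T=n$ if there is none.
On the event in the statement, the nondecreasing function $\psi'$ is the identity on $[M_n-\tau,M_n+\tau]$.
Hence $|\psi'(M_l)-\psi'(M_n)|\ge\tau$ for some $l\in[n_0,n]$.
One of $\psi'(M_l)$ and $\psi'(M_n)$ is then at distance at least $\tau/2$ from $\psi'(M_{n_0})$, and so is $\psi'(M_T)$.
By Markov's inequality, \eqref{breg}, and optional sampling, the probability of the event is at most
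\[
\frac4{\tau^2}E\{\psi'(M_T)-\psi'(M_{n_0})\}^2\le\frac8{\tau^2}\{E\psi(M_T)-\mu_{n_0}\}\le\frac8{\tau^2}(\mu_n-\mu_{n_0}).
\]
In the sum over $n$, each increment of $(\mu_l)$ appears at most $h$ times.
The total is at most $8h\mu_D/\tau^2\le16haE|M_D|/\tau^2$.
\end{proof}

Fix $h\in\cH$ with $h\ge2$, and let $B_h=\tau_h^2|\cT_2|^{-1}\sum_{n\in\cT_2}EN_{n,h}$.
We claim that $B_h\le CR_D(\eps)$.

Let $\theta\in\{\eta,1\}$ and $a\ge\tau_h$.
Each row of $\Sigma_n$ has at most $S_\theta a^{-\theta}$ entries larger than $a$ in absolute value.
Every other entry counted in $N_{n,h}$ satisfies the event of Lemma \ref{Lmart} with $\tau=\tau_h$.
Since $p^{-1}\sum_{i,j}E|\Sigma_{D,ij}|\le L_p$ and $|\cT_2|\ge D/2$,
\begin{equation}\label{Bh}
B_h\le S_\theta\tau_h^2a^{-\theta}+32haL_p/D .
\end{equation}
Define $a_*$ by $a_*^{1+\theta}=S_\theta\tau_h^2D/(hL_p)$, and let
$r_\theta=(S_\theta\eps^2)^{1/(1+\theta)}(L_p/D)^{\theta/(1+\theta)}$.

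If $a_*\ge\tau_h$, take $a=a_*$ in \eqref{Bh}. Using $\tau_h^2\le C\eps^2/h$, we get
\[
B_h\le33(S_\theta\tau_h^2)^{\frac1{1+\theta}}(hL_p/D)^{\frac\theta{1+\theta}}\le Cr_\theta h^{-\frac{1-\theta}{1+\theta}}\le Cr_\theta .
\]
If $a_*<\tau_h$, take $a=\tau_h$.
The first term of \eqref{Bh} is then at most $h\tau_hL_p/D$, so $B_h\le C\eps\sqrt hL_p/D$.
A weighted geometric mean of this bound and \eqref{count} gives
\[
B_h\le C\big(S_\theta\eps^{2-\theta}h^{-\theta/2}\big)^{\frac1{1+\theta}}\big(\eps\sqrt hL_p/D\big)^{\frac\theta{1+\theta}}=Cr_\theta .
\]
The values of $r_\theta$ at $\theta=\eta$ and $\theta=1$ are the second and third terms of $R_D(\eps)$.
Inequality \eqref{count} also bounds $B_h$ by a constant times the first term.
This proves the claim.

There are at most $\log_2D$ windows.
By Markov's inequality, the average over $\cT_2$ of the sum in \eqref{idio} is therefore $O_P(R_D(\eps)\log D)$.
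A termwise comparison in \eqref{RD} gives $R_1(\eps/\sqrt D)\le R_D(\eps)$.
Since $R_1$ is increasing and $R_1(2x)\le4R_1(x)$,
\[
\rho^2\le CR_1(\rho)\le C\{R_D(\eps)+R_1(b)\}.
\]
The bounds \eqref{fac} and \eqref{idio} hold on $\cA$ for all $n\in\cT_2$ at once, and the theorem follows. \qed

\subsection{Proof of Theorem \ref{T3}}

Write $\sigma=m^{-1/4}$.
We first bound the Kullback--Leibler divergence between the laws of one day's data under $\Gamma$ and $\Gamma'$.
Suppose that $\Gamma,\Gamma'\succeq\frac34I$ and $\|\Gamma-\Gamma'\|\le3/8$.
By \eqref{spec} and the inequality $x-\log(1+x)\le x^2$ for $|x|\le1/2$, the divergence is at most
\begin{equation}\label{kl}
\frac12\|\Gamma-\Gamma'\|_F^2\sum_{k\le m}(3/4+\nu_k)^{-2}\le C\sigma^{-2}\|\Gamma-\Gamma'\|_F^2 .
\end{equation}

Let $p'=\lfloor p/2\rfloor$. In all three constructions,
\[
\Psi_l=\begin{pmatrix}\mathbf 1\mathbf 1^\top&0\\0&0\end{pmatrix},\qquad
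\Sigma_l=\begin{pmatrix}I_{p-p'}&0\\0&I_{p'}+A_l\end{pmatrix},
\]
where $(A_l)$ is a symmetric matrix martingale with $A_0=0$, $A_{D+1}=A_D$, and $\|A_l\|_\infty\le1/4$.
Thus Assumption \ref{A1}(i) holds, $\lambda_{\min}(\Sigma_l)\ge3/4$, and $\|\Sigma_l\|_\infty\le2$.

\medskip\noindent\emph{Step 1: a sparse martingale.}
Let $c_*\le1/32$ be a small absolute constant.
Given positive integers $k,h,q$, put $u=c_*\sigma/\sqrt h$ and $a=2qu$, and suppose that
\begin{equation}\label{cond}
2k<p',\qquad 8ka\le1,\qquad ka^\eta\le s_p/3,\qquad 32kuD\le hq .
\end{equation}
Index the second block by the integers modulo $p'$.
For $j\le k$, band $j$ consists of the pairs $\{i,i+j\}$.
The matrix $A_l$ is supported on these $kp'$ pairs.

The matrix changes only on days $1,h+1,2h+1,\dots$, which we group into rounds of $q^2$ such days.
On each of them, every pair whose value is smaller than $a$ in absolute value takes an independent step $\pm u$ with equal probabilities.
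Just before the first step of each new round, on the same day, we perform a reset:
\begin{itemize}
\item With probability $1-8ka$, the matrix is set to zero and the round begins.
\item For each $j\le k$, with probability $8a$, band $j$ is multiplied by $1/(8a)$, the other bands are set to zero, and the matrix is frozen forever.
\end{itemize}
All signs and reset variables are mutually independent and are independent of the Brownian motions and the noise.
Both steps and resets preserve conditional means, so $(A_l)$ is a martingale.

Before freezing, a row has at most $2k$ nonzero entries, each at most $a$ in absolute value.
After freezing, it has at most two, each at most $1/8$ in absolute value.
By \eqref{cond}, $\|A_l\|_\infty\le1/4$ and
$\sum_j|\Sigma_{l,ij}|^\eta\le1+\max(2ka^\eta,2)\le s_p$.
Hence Assumption \ref{A1}(ii) holds.
There are at most $D/(hq^2)$ resets up to day $D$, so the probability of freezing is at most
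\[
\frac{8kaD}{hq^2}=\frac{16kuD}{hq}\le\frac12 .
\]

\medskip\noindent\emph{Step 2: the latest step cannot be detected.}
Fix $n\le D$ and a pair $e$.
Let $n_0\in(n-h,n]$ be the latest step day, and let $\xi$ be the sign assigned to $e$ on that day.
Let $\mathcal B$ be the event that $e$ actually takes this step.
By Kolmogorov's inequality, a walk of at most $q^2$ steps $\pm u$ reaches $\pm a$ with probability at most $q^2u^2/a^2=1/4$.
Hence $P(\mathcal B)\ge1-1/2-1/4=1/4$.

Condition on the covariates and on all signs and reset variables up to day $n$ other than $\xi$.
These determine $\mathcal B$.
On $\mathcal B$, the two values of $\xi$ give entries $\Gamma^*_{n+1,e}$ that differ by $2u$.
The corresponding matrices $\Gamma_l$, $l\le n$, differ on at most $h$ days, each time by a matrix with squared Frobenius norm $8u^2$ and operator norm $2u\le1/8$.
By \eqref{kl}, the divergence between the two laws of the data is at most $Chu^2/\sigma^2=Cc_*^2\le1/2$.
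By Pinsker's inequality, their total variation distance is at most $1/2$.
The two-point argument \citep[Chapter 2]{Tsy} shows that the error in entry $e$ is at least $u$ with conditional probability at least $1/4$. Therefore
\[
P\big(|\check\Gamma_{n+1,e}-\Gamma^*_{n+1,e}|\ge u\big)\ge1/16 .
\]
Let $\pi$ be the fraction of couples $(n,e)$, $n\in\cT_2$, with such an error.
Since $0\le\pi\le1$ and $E\pi\ge1/16$, we have $P(\pi\ge1/32)\ge1/32$.
The matrix $\Gamma^*_{n+1}$ is block diagonal, and its second block has norm at most $5/4$.
Thus, with probability at least $1/32$,
\begin{equation}\label{ku}
\mathcal L(\check\Gamma)\ge(4/5)^2p^{-1}\pi kp'u^2\ge cku^2 .
\end{equation}

\medskip\noindent\emph{Step 3: choice of parameters.}
Suppose first that $D>\sigma^{-2}$.
Take $k=1$, $h=\lceil\sigma\sqrt D\rceil\le D$, and $q=\lceil\sqrt{D/h}\,\rceil$. Then
\[
a\le4c_*\sigma\sqrt D/h\le4c_*,\qquad \frac{32uD}{hq}\le\frac{32c_*\sigma\sqrt D}{h}\le1,
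\]
so \eqref{cond} holds.
Moreover, $ku^2\ge c_*^2\sigma/(2\sqrt D)\ge cR_D(\sigma)$.

Suppose now that $D\le\sigma^{-2}$, and define
\[
\bar k=\min\Big\{s_p\sigma^{-\eta},\ s_p^{\frac1{1+\eta}}(\sigma^2D)^{-\frac\eta{1+\eta}},\ (\sigma^2D)^{-1/2}\Big\}\ge1,
\]
so that $\bar k\sigma^2\ge R_D(\sigma)/2$.
Take $h=1$, $q=\lceil\bar k\sigma D\rceil$, and $k=\max(1,\lfloor\bar k/3\rfloor)\in[\bar k/6,\bar k]$.
Then $a\le4c_*a_0$ with $a_0=\max(\sigma,\bar k\sigma^2D)$.
The definition of $\bar k$ gives
\[
\bar ka_0=\max(\bar k\sigma,\bar k^2\sigma^2D)\le1,\qquad
\bar ka_0^\eta=\max\{\bar k\sigma^\eta,\bar k^{1+\eta}(\sigma^2D)^\eta\}\le s_p .
\]
The first inequality gives $8ka\le1$.
The second gives $ka^\eta\le s_p/3$ when $k\le\bar k/3$, and otherwise $k=1$ and $a^\eta\le1\le s_p/3$.
Also, $32kuD\le\bar k\sigma D\le q$ and $2k\le2m^{1/4}<p'$.
Hence \eqref{cond} holds and $ku^2\ge cR_D(\sigma)$.
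In both cases, \eqref{ku} proves \eqref{l1}.

\medskip\noindent\emph{Step 4: a prescribed day.}
For \eqref{l2}, keep $A_l=0$ for $l<D$, and run the construction for the single day $D$, with the parameters that Step 3 assigns to a one-day sample.
Step 2 then gives the lower bound $cR_1(\sigma)$.

For \eqref{l3}, keep $A_l=0$ for $l<D$.
Let $A_D$ have one nonzero entry, equal to $\pm u$ with $u=c_*\sigma\sqrt{\log p}\le1/32$, placed at a uniformly chosen diagonal position with a uniformly chosen sign.
This is again an admissible martingale.
The $2p'$ possible targets are $u$-separated in the max norm.
By \eqref{kl}, all pairwise divergences are at most $Cc_*^2\log p\le\frac14\log(2p')$.
Since $2p'\ge6$, Fano's inequality shows that the error is at least $u/2$ with probability at least $3/4-\log2/\log6>1/32$. \qed

\end{document}
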